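\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Quantitative Uniqueness for Signatures of\\ Paths, Rough Paths, and Forecasts in $\R^n$}
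\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signature determines a path up to tree-like equivalence, but a score or a divergence is computed from finitely many of its levels.
We quantify what these levels determine, assuming only a bound on the size of the path.
If two geometric $p$-rough paths in $\R^n$ start at the origin, have $p$-variation norm at most $L$, and have the same signature up to level $M$, then they are within uniform distance $C_{n,p}LM^{-1/(p+1)}$ of two tree-like equivalent paths.
For paths of length at most $L$ the bound is $C_nL/\sqrt M$.
Two laws supported on such paths, with the same expected signature up to level $M$, can be coupled so that the same bound holds outside an event of probability $O(M^{-p/(p+1)})$.
For laws and $n\ge2$ no rate better than $M^{-1/p}$ is possible; the optimal exponent remains open.
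The proof rests on an explicit unitary feature map under which paths of different shape are exactly orthogonal.
This map also yields a proper scoring rule whose divergence controls the error in shape under any law of finite entropy, with no bound on the size of the paths.
\end{abstract}

\section{Introduction}
Bonnier and Oberhauser \cite{BO} propose to evaluate a forecast of the shape of a future trajectory through the signature map $\Phi$.
The resulting scores are differentiable, ignore the time-parametrization, and are compatible with concatenation.
Their justification is the uniqueness theorem of Chen \cite{Chen} and Hambly--Lyons \cite{HL}: the signature identifies a \emph{track}, that is, a path up to tree-like equivalence.
This theorem concerns all levels of the signature, whereas a score is computed from the first $M$.
We therefore ask: if a forecast gets the first $M$ levels right, how wrong can its shape be?

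\paragraph{What Truncation Forgets.}
Known quantitative answers concern paths that do not backtrack, or whose backtracking is constrained by a lattice or by smoothness.
A general path of finite length can almost retrace itself, at many places and on many scales.
Its signature is then the result of near-cancellations, and the path has no distinguished segments from which a reconstruction could start.
Reduced paths are also unstable, since an arbitrarily small perturbation can open up a long retraced excursion.
We therefore measure the difference in shape by the uniform distance $\rho(\bx,\by)$ through which two paths have to be moved to represent the same track.

\paragraph{Rates for Paths and Forecasts.}
Our main result, Theorem~\ref{thm:main}, concerns geometric $p$-rough paths that start at $0\in\R^n$, have norm at most $L$, and stay in the ball of radius $R\le L$.
It shows that, for $\delta\le R$,
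\[
 M= C_{n,p}\,\frac R\delta\Big(\frac L\delta\Big)^p
\]
levels determine such a path up to $\rho\le\delta$.
The same number of levels of the expected signature determines a law on such paths, in the sense of a coupling.
For laws and $n\ge 2$ the power of $L$ is optimal.
We do not know whether the factor $R/\delta$ is needed.
For simple arcs the theorem gives bounds in the Fr\'echet distance.
It also bounds $\rho$ in terms of the signature divergence of \cite{BO}.

\paragraph{A Feature Map with Small Support.}
We let the path drive a unit vector in an $L^2$ space of polygons.
The evolution is linear and unitary, and it only appends or deletes final vertices of a polygon.
It is arranged so that the vector vanishes \emph{exactly} on all polygons that end far from the current position of the path.
Hence every polygon in its support was built by a sequence of steps that follows the path, and the deleted vertices account for the tree-like part.
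No transversality or genericity is needed, which is why the argument covers every $p$.
Unitarity then lets us approximate the vector by a linear function of the truncated signature.

\paragraph{Outline.}
Section~\ref{sec:background} fixes notation and defines $\rho$.
Section~\ref{sec:feature} constructs the feature map, and Section~\ref{sec:truncation} approximates it by truncated signatures.
Section~\ref{sec:main} contains the main theorem and the lower bounds.
Section~\ref{sec:score} introduces the scoring rule.
Two elementary properties of $\rho$ are proved in Appendix~\ref{app}.

\subsection{Related Work}
The closest results are those of Hambly and Lyons \cite{HL}.
Besides uniqueness for bounded variation paths, they give quantitative versions for lattice paths, where a number of levels proportional to the length suffices, and for paths whose curvature or angles are controlled.
Uniqueness for rough paths is due to Boedihardjo, Geng, Lyons and Yang \cite{BGLY}, and a recent elementary proof of the Hambly--Lyons theorem is given in \cite{STT}.
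Both are qualitative.

Inversion with error bounds has been developed for paths that are $C^1$ at unit speed \cite{LX} and for monotone paths \cite{CDNX}; see also the insertion method \cite{FCLB}.
Geng \cite{Geng} reconstructs a tree-reduced rough path from its full signature.
The idea of reading a polygon off iterated integrals of localized one-forms goes back to Le Jan and Qian \cite{LQ}.
Rates in the truncation level for functionals of diffusions are obtained in \cite{HSSWZ}.
We know of no earlier bound on the shape that is uniform over all paths of a given length, or of a given $p$-variation.

Chevyrev and Lyons \cite{CL} use unitary developments to prove that expected signatures with infinite radius of convergence determine the law of the signature.
Our development differs in that it is infinite-dimensional and depends on the position of the path.
It combines two classical devices: Kato's parallel transport of a family of projections \cite{Kato}, and the use of an infinite shift to remove a topological obstruction, familiar from Kuiper's theorem \cite{Kuiper}.
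The logarithmic score for density operators is known \cite{BKH}, as is its use with feature maps \cite{Bach}.
What Section~\ref{sec:score} adds is the guarantee on shapes.

\section{Paths, Tracks, and Shapes}\label{sec:background}
Paths are continuous maps $[0,1]\to\R^n$.
We write $\bx\star\by$ for concatenation, with $\by$ translated to the end of $\bx$, and $\overleftarrow\bx$ for reversal.
Tree-like equivalence is denoted by $\bx\sim\by$; it includes equality of the starting points and of the endpoints (Appendix~\ref{app}).
A \emph{polygon} is a piecewise linear path.
For polygons, $\sim$ is the equivalence relation generated by reparametrization and by deleting a segment that is immediately retraced.
The letters $C,c$ denote positive constants that depend only on $n$ and $p$ and may change from line to line.

\paragraph{Signatures.}
For a bounded variation path put $\Phi_m(\bx)=\int d\bx^{\otimes m}$ and
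\[
 \Phi_{\le M}(\bx)=(\Phi_m(\bx))_{0\le m\le M}\in\mathcal T_M\coloneqq\bigoplus_{m\le M}(\R^n)^{\otimes m},
\]
where $\mathcal T_M$ carries the Euclidean norm.
We use Chen's identity $\Phi(\bx\star\by)=\Phi(\bx)\Phi(\by)$ and the shuffle identity.
The latter says that the product of a linear function of $\Phi_{\le M}$ and a linear function of $\Phi_{\le M'}$ is a linear function of $\Phi_{\le M+M'}$.

Fix $p\ge1$. For polygons let
\[
 \dist_p(\bx,\by)^p=\sup_{(t_j)}\sum_j\max_{1\le i\le\lfloor p\rfloor}
 \big|\Phi_i(\bx|_{[t_j,t_{j+1}]})-\Phi_i(\by|_{[t_j,t_{j+1}]})\big|^{p/i},
 \qquad \|\bx\|_p=\dist_p(\bx,0),
\]
with the supremum taken over partitions.
Note that $\|\bx\|_p$ is at most the length of $\bx$.
The space $\cX_p$ of \emph{geometric $p$-rough paths} is the completion under $\dist_p$ of the polygons that start at $0$.
It is Polish, each $\Phi_m$ extends continuously to it, and $\sum_m|\Phi_m(\bx)|\le C$ if $\|\bx\|_p\le1$; see \cite[Chapter 3]{LCL}.
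We use the same letter for an element of $\cX_p$ and for its underlying path in $\R^n$, and we set
\[
 \cX_p(L,R)=\{\bx\in\cX_p:\ \|\bx\|_p\le L,\ \|\bx\|_\infty\le R\}.
\]
Since $\|\bx\|_\infty\le\|\bx\|_p$, one may always take $R=L$.
Every bounded variation path that starts at $0$ belongs to $\cX_1$ after reparametrization.

\paragraph{Comparing Shapes.}
\begin{definition}
For paths $\bx,\by$ let
\[
 \rho(\bx,\by)=\inf\big\{\max(\|\bx-\bx'\|_\infty,\|\by-\by'\|_\infty):\ \bx'\sim\by'\text{ of bounded variation}\big\}.
\]
For Borel probability measures $\mu,\nu$ on $\cX_p$ and $\delta>0$ let
\[
 \Delta_\delta(\mu,\nu)=\inf\mathbb P\big(\rho(\bX,\bY)>\delta\big),
\]
with the infimum taken over couplings $(\bX,\bY)$ of $\mu$ and $\nu$.
We say that $\bx$ \emph{$\delta$-follows} a polygon $\mathbf q$ if $\|\bx-\bx'\|_\infty\le\delta$ for some polygon $\bx'\sim\mathbf q$.
\end{definition}

The function $\rho$ is invariant under reparametrization and $1$-Lipschitz in each argument for the uniform norm.
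We do not claim a triangle inequality for it.
If $\bx$ and $\by$ both $\delta$-follow the same polygon, then $\rho(\bx,\by)\le\delta$.

Let $\dist_F(\bx,\by)=\inf\|\bx\circ s-\by\circ t\|_\infty$ be the Fr\'echet distance, where $s,t$ range over continuous non-decreasing surjections of $[0,1]$.
Approximation by polygons shows that $\rho\le\dist_F$.
The next proposition, proved in Appendix~\ref{app}, gives two converse statements.

\begin{proposition}\label{prop:rho}
Let $\bx,\by$ be paths.
\begin{enumerate}
\item If $\rho(\bx,\by)=0$, then $\bx\sim\by$.
\item Let $\rho(\bx,\by)<\delta$. Suppose that every sub-path of $\bx$ or $\by$ whose endpoints are at distance at most $2\delta$ has diameter at most $\kappa$. Then $\dist_F(\bx,\by)\le2\delta+2\kappa$.
\end{enumerate}
\end{proposition}

For a simple arc one can take $\kappa\to0$ as $\delta\to0$.
For a time-augmented Lipschitz path one can take $\kappa=O(\delta)$.

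\section{A Feature Map that Follows the Path}\label{sec:feature}
In this section we work at unit scale, and paths are polygons with arbitrary starting points.

\paragraph{A Forest of Polygons.}
Let $\cF$ be the set of sequences
\[
 w=(c_1,\dots,c_m),\qquad m\ge1,\quad c_j\in\R^n,\quad |c_{j+1}-c_j|<3 .
\]
It is an open subset of $\bigsqcup_m(\R^n)^m$, and we equip it with Lebesgue measure.
Write $\gamma(w)=c_m$, and write $\widehat w$ for the polygon through $c_1,\dots,c_m$.
Joining each $w$ to its extensions $(w,c)$ makes $\cF$ a forest, whose roots are the sequences of length one.
Our feature space is the complex Hilbert space $\cK=L^2(\cF)$, and $\cB$ denotes the algebra of bounded operators on it.

Fix a real smooth function $\phi$ with compact support in the open unit ball of $\R^n$ and $\int\phi^2=1$.
Fix a real smooth function $\theta$ with $\theta(u)=0$ for $|u|\le1$ and $\theta(u)=\pi/2$ for $|u|\ge2$.
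For $z\in\R^n$ define $S_z,V_z\in\cB$ by
\begin{align*}
 (S_zf)(w)&=\sin\theta(\gamma(w)-z)\,f(w),\\
 (V_zf)(w,c)&=\phi(c-z)\cos\theta(\gamma(w)-z)\,f(w),
\end{align*}
with $V_zf=0$ on the roots.
Set
\[
 W_z=S_z+V_z,\qquad P_z=1-W_zW_z^*.
\]
Finally, let $\Omega_z\in\cK$ be the unit vector that equals $\phi(c-z)$ at the root $(c)$ and vanishes off the roots.

\begin{lemma}\label{lem:P}
The map $z\mapsto P_z$ is smooth in operator norm, with bounded derivatives of every order. Moreover:
\begin{enumerate}
\item $P_z$ is an orthogonal projection, and $P_z\Omega_z=\Omega_z$.
\item Every function in the range of $P_z$ vanishes a.e.\ on $\{|\gamma-z|\ge2\}$.
\item Let $a\in\R^n$. Let $E$ be a measurable union of connected components of the subgraph $\cF_a\coloneqq\{w:|\gamma(w)-a|<3\}$.
Then multiplication by $1_E$ commutes with $P_z$ whenever $|z-a|<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
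The map $z\mapsto\phi(\cdot-z)$ is smooth into $L^2(\R^n)$, and the two trigonometric factors are smooth into $L^\infty(\cF)$.
All their derivatives are bounded. This proves the first assertion.

The formula for $(V_zf)(w,c)$ gives zero unless
\begin{equation}\label{eq:edge}
 |c-z|<1\quad\text{and}\quad|\gamma(w)-z|<2,
\end{equation}
and in that case $(w,c)\in\cF$.
Integrating over $c$ therefore gives $\|V_zf\|^2=\int\cos^2\theta(\gamma-z)|f|^2$.
The function $V_zf$ lives on $\{|\gamma-z|<1\}$, where $S_zf$ vanishes.
Hence $\|W_zf\|^2=\|S_zf\|^2+\|V_zf\|^2=\|f\|^2$.
Thus $W_z$ is an isometry, and $P_z$ projects onto the orthogonal complement of its range.
Both $S_zf$ and $V_zf$ vanish on the support of $\Omega_z$, which proves item 1.

If $f$ is supported in $\{|\gamma-z|\ge2\}$, then $W_zf=f$.
So $f$ is orthogonal to the range of $P_z$, which is item 2.

If $|z-a|<1$ and \eqref{eq:edge} holds, then $w$ and $(w,c)$ are adjacent vertices of $\cF_a$, so $1_E(w)=1_E(w,c)$.
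Thus $1_E$ commutes with $V_z$ and with $S_z$.
Being self-adjoint, it also commutes with their adjoints, and item 3 follows.
\end{proof}

\paragraph{Parallel Transport.}
Following Kato \cite{Kato}, consider the $\cB$-valued one-form
\[
 A=(dP)P-P(dP)
\]
on $\R^n$.
It is skew-adjoint and has bounded derivatives of every order.
For any continuous $\cB$-valued one-form $B$, let $U^B(\bx)$ be the value at time $1$ of the solution of
\[
 dU_t=B(\bx(t))[d\bx(t)]\,U_t,\qquad U_0=1 .
\]
This operator is unitary if $B$ is skew-adjoint.
Our feature map is
\[
 U(\bx)\coloneqq U^A(\bx),\qquad \psi(\bx)\coloneqq U(\bx)\,\Omega_{\bx(0)} .
\]

\begin{theorem}\label{thm:support}
Let $\bx$ be a polygon. For almost every $w$ with $\psi(\bx)(w)\ne0$, the path $\bx$ $4$-follows $\widehat w$.
\end{theorem}
\begin{proof}
Differentiating $P^2=P$ gives $(dP)P+P(dP)=dP$ and $P(dP)P=0$.
Hence $AP-PA=dP$, and therefore $U_t^*P_{\bx(t)}U_t$ is constant in $t$.
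By Lemma~\ref{lem:P}, the vector $\psi_t=U_t\Omega_{\bx(0)}$ lies in the range of $P_{\bx(t)}$, so
\begin{equation}\label{eq:confined}
 \psi_t=0\quad\text{a.e.\ on }\{|\gamma-\bx(t)|\ge2\}.
\end{equation}

Choose $0=t_0<\dots<t_k=1$ such that $|\bx(t)-a_j|<1$ on $[t_j,t_{j+1}]$, where $a_j=\bx(t_j)$.
Let $E_0$ be the set of roots with $|\gamma-a_0|<2$.
Given $E_j\subset\cF_{a_j}$, let $E_j'$ be the union of the components of the graph $\cF_{a_j}$ that meet $E_j$, and put
\[
 E_{j+1}=E_j'\cap\{|\gamma-a_{j+1}|<2\}.
\]
All these sets are open, because the map that deletes the last entry of a sequence is continuous and open.

We claim that $\psi_{t_j}\in L^2(E_j)$ for all $j$.
This is clear for $j=0$.
By Lemma~\ref{lem:P}, $1_{E_j'}$ commutes with $A(z)$ for $|z-a_j|<1$, and hence with the transport from $t_j$ to $t_{j+1}$.
So $\psi_{t_j}\in L^2(E_j)$ implies $\psi_{t_{j+1}}\in L^2(E_j')$, and \eqref{eq:confined} completes the induction.

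Now let $w=(c_1,\dots,c_m)\in E_k$.
By construction there is a finite walk in $\cF$ from a root to $w$ that consists of $k$ stages, with stage $j$ contained in $\cF_{a_j}$ for $j=0,\dots,k-1$.
Apply $\gamma$ to its vertices, interpolate linearly, and run stage $j$ during $[t_j,t_{j+1}]$.
The resulting polygon $\bx'$ stays within distance $3$ of $a_j$ on this interval, so $\|\bx-\bx'\|_\infty\le4$.
In a forest, deleting immediate backtracks turns any walk into the unique simple walk between its ends.
Here that walk is $(c_1),(c_1,c_2),\dots,w$.
Thus $\bx'\sim\widehat w$.
\end{proof}

\section{From the Feature Map to Truncated Signatures}\label{sec:truncation}
The transport of a polynomial one-form is a series of linear functions of the signature.
We therefore approximate $A$ by polynomials and truncate this series.

In the next three statements $R\ge1$ and $N\ge2$ are real numbers, and $\bx$ is a polygon with
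\begin{equation}\label{eq:class}
 \bx(0)=0,\qquad\|\bx\|_\infty\le R,\qquad\|\bx\|_p^p\le N-1 .
\end{equation}
Put $r=\lfloor p\rfloor+1$, and let $\|B\|_*$ be the $C^r$ norm of a one-form $B$ on the ball of radius $2R$.

We use one standard estimate.
It follows from Lyons' theorems on the integration of one-forms and on the extension of multiplicative functionals \cite[Theorems 4.12 and 3.7]{LCL}.
\begin{quote}
Let $B$ be a $\cB$-valued one-form with $C^r(\R^n)$ norm at most $K$, let $\by$ be a polygon with $\|\by\|_p\le1$, and let $Y=\int B(\by)[d\by]$.
Then $\|\int dY^{\otimes m}\|\le K_1^m/\Gamma(1+m/p)$ in the projective tensor norm, where $K_1=K_1(n,p,K)$.
\end{quote}
Summing the Picard series gives $\|U^B(\by)\|\le K_2(n,p,K)$.

\begin{lemma}\label{lem:stable}
Let $B$ be skew-adjoint, let $B'$ be arbitrary, and let $\|B\|_*,\|B'\|_*\le K$.
Then
\[
 \|U^{B+B'}(\bx)-U^B(\bx)\|\le\exp(K'N\|B'\|_*)-1,\qquad K'=K'(n,p,K).
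\]
\end{lemma}
\begin{proof}
Multiply both forms by a real cutoff that equals $1$ on the ball of radius $R$ and vanishes outside the ball of radius $2R$.
As $R\ge1$, their $C^r(\R^n)$ norms are then at most a constant times their norms $\|\cdot\|_*$.

The function $(s,t)\mapsto\|\bx|_{[s,t]}\|_p^p$ is continuous and superadditive.
So $\bx$ splits into at most $N$ pieces $\by$ with $\|\by\|_p\le1$.
For each piece, $\zeta\mapsto U^{B+\zeta B'}(\by)$ is entire, and it is bounded in terms of $n,p,K$ on the disc $|\zeta|\le2K/\|B'\|_*$.
The Schwarz lemma gives $\|U^{B+B'}(\by)-U^B(\by)\|\le K'\|B'\|_*$.
The factors $U^B(\by)$ are unitary, so the two products differ by at most $(1+K'\|B'\|_*)^N-1$.
\end{proof}

\begin{lemma}\label{lem:poly}
There are skew-adjoint polynomial one-forms $A_0,A_1,\dots$ such that $A=\sum_jA_j$ on the ball of radius $2R$, and
\[
 \|A_j\|_*\le C16^{-j},\qquad 1+\deg A_j\le C2^jR .
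\]
\end{lemma}
\begin{proof}
Let $\beta$ be a real Schwartz function whose Fourier transform equals $1$ near $0$ and is supported in the unit ball.
For $\lambda=2^j$ put $\beta_\lambda=\lambda^n\beta(\lambda\,\cdot)$.
All moments of $\beta$ of positive order vanish, so Taylor's formula gives $\|A-A*\beta_\lambda\|_{C^r(\R^n)}\le C\lambda^{-4}$.
By Bernstein's inequality for functions of exponential type, every $k$-fold derivative of $A*\beta_\lambda$ in unit directions is bounded by $C\lambda^k$, with $C$ independent of $k$.

Let $B_j$ be the Taylor polynomial of $A*\beta_\lambda$ at $0$ of degree $r+\lceil16\lambda R\rceil$.
On the ball of radius $2R$, each derivative of order at most $r$ of the remainder is bounded by $C\lambda^r(2\lambda R)^m/m!$ for some $m\ge16\lambda R$.
This is at most $C\lambda^r(e/8)^m\le C\lambda^re^{-16\lambda}$.
Hence $\|A-B_j\|_*\le C16^{-j}$.
Convolution with a real kernel and Taylor expansion both preserve skew-adjointness.
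Take $A_0=B_0$ and $A_j=B_j-B_{j-1}$ for $j\ge1$.
\end{proof}

The forms $A_j$ of high degree are small, so they are needed only a few times in the Picard series.
We exploit this by truncating the series separately in each $A_j$.

\begin{proposition}\label{prop:approx}
There are an integer $M\le CNR$ and a linear map $\Lambda:\mathcal T_M\to\cB$ such that
\[
 \|U(\bx)-\Lambda\Phi_{\le M}(\bx)\|\le CN^{-2}
\]
for every polygon $\bx$ that satisfies \eqref{eq:class}.
\end{proposition}
\begin{proof}
Let $J$ be the least integer with $16^J\ge N^3$, so that $2^J\le2N^{3/4}$.
Consider the entire function
\[
 F(\zeta_0,\dots,\zeta_J)=U^{\zeta_0A_0+\dots+\zeta_JA_J}(\bx).
\]
Since $\|A-\sum_{j\le J}A_j\|_*\le CN^{-3}$, Lemma~\ref{lem:stable} gives $\|U(\bx)-F(1,\dots,1)\|\le CN^{-2}$.
Applying the same lemma with $B=\sum_{i<j}A_i$ and $B'=\sum_{i=j}^J\zeta_iA_i$ gives a constant $C_1=C_1(n,p)$ such that
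\begin{equation}\label{eq:growth}
 \|F(1,\dots,1,\zeta_j,\dots,\zeta_J)\|\le\exp(C_1N16^{-j})\qquad\text{for }|\zeta_j|,\dots,|\zeta_J|\le2 .
\end{equation}

Put $m_j=\lceil2C_1N16^{-j}+3\log_2N\rceil$.
Let $I_j$ denote evaluation at $\zeta_j=1$.
Let $Q_j$ denote evaluation at $\zeta_j=1$ of the Taylor polynomial of degree $m_j$ in $\zeta_j$ about $0$.
By Cauchy's estimates, $Q_j$ has norm at most $2$ and $I_j-Q_j$ has norm at most $2^{-m_j}$, relative to the supremum on $|\zeta_j|\le2$.
We have
\[
 I_0\cdots I_J-Q_0\cdots Q_J=\sum_{j=0}^JI_0\cdots I_{j-1}(I_j-Q_j)Q_{j+1}\cdots Q_J .
\]
Together with \eqref{eq:growth} this yields
\[
 \|F(1,\dots,1)-Q_0\cdots Q_JF\|\le\sum_{j=0}^J2^{J-j}\,2^{-m_j}\exp(C_1N16^{-j})\le2^{J+1}N^{-3}\le4N^{-2}.
\]

By the Picard series, $Q_0\cdots Q_JF$ is a fixed finite sum of iterated integrals along $\bx$ of the forms $A_j$, in each of which $A_j$ occurs at most $m_j$ times.
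Since $\bx(0)=0$, the shuffle identity shows that this sum is a linear function of $\Phi_{\le M}(\bx)$, where
\[
 M=\sum_{j\le J}m_j(1+\deg A_j)\le CR\sum_{j\le J}2^j\big(N16^{-j}+\log N\big)\le CR\big(N+N^{3/4}\log N\big)\le CRN .\qedhere
\]
\end{proof}

\paragraph{Rough Paths and Arbitrary Scales.}
Let $N\to\infty$ in Proposition~\ref{prop:approx}.
On polygons in any bounded subset of $\cX_p$, the map $U$ is then a uniform limit of functions that are continuous on $\cX_p$.
Hence $U$ and $\psi$ extend continuously to $\cX_p$, and they depend only on the signature.
For $\delta>0$ put
\[
 \psi_\delta(\bx)=\psi(5\bx/\delta),\qquad \widehat w_\delta=(\delta/5)\,\widehat w,
\]
where scalar multiples of rough paths are understood as dilations.

\begin{theorem}\label{thm:feature}
The map $\psi_\delta$ is continuous from $\cX_p$ to the unit sphere of $\cK$, and it has the following properties.
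\begin{enumerate}
\item For almost every $w$ with $\psi_\delta(\bx)(w)\ne0$, the path $\bx$ $\delta$-follows $\widehat w_\delta$.
\item If $\rho(\bx,\by)>\delta$, then $\psi_\delta(\bx)\perp\psi_\delta(\by)$.
\item Let $\delta\le R\le L$, $0<\eps\le1$ and $M\ge C\frac R\delta\big((L/\delta)^p+1/\eps\big)$.
Then there is a linear map $\Lambda:\mathcal T_M\to\cK$ with $\|\psi_\delta-\Lambda\Phi_{\le M}\|\le\eps$ on $\cX_p(L,R)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose polygons $\bx^k\to\bx$ in $\cX_p$.
Along a subsequence, $\psi_\delta(\bx^k)\to\psi_\delta(\bx)$ almost everywhere.
So for almost every $w$ with $\psi_\delta(\bx)(w)\ne0$, Theorem~\ref{thm:support} shows that $\bx^k$ $(4\delta/5)$-follows $\widehat w_\delta$ for all large $k$ in the subsequence.
Since $\bx^k\to\bx$ uniformly, item 1 follows.

If $\psi_\delta(\bx)$ and $\psi_\delta(\by)$ are not orthogonal, they are both non-zero on a set of positive measure.
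By item 1, $\bx$ and $\by$ then $\delta$-follow a common polygon. This proves item 2.

For item 3, apply Proposition~\ref{prop:approx} with radius $10R/\delta$ and $N=(10L/\delta)^p+1+C/\eps$.
This gives the bound for polygons in $\cX_p(2L,2R)$, and their closure contains $\cX_p(L,R)$.
\end{proof}

\section{Quantitative Uniqueness for Paths and Forecasts}\label{sec:main}
We pass from paths to laws by means of Strassen's theorem \cite[Theorem 11]{Strassen}.
Let $\mu,\nu$ be laws on a Polish space, let $\mathcal R$ be a non-empty closed relation on it, and let $\eps\ge0$.
The theorem says that some coupling gives $\mathcal R$ probability at least $1-\eps$, provided that $\mu(O)\le\nu(\mathcal R(O))+\eps$ for every open set $O$.
Here $\mathcal R(O)$ is the set of points related to some point of $O$.
We write $\|\cdot\|_{\tr}$ for the trace norm and $ff^*$ for the rank-one operator of a vector $f$.

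\begin{lemma}\label{lem:coupling}
Let $f$ be a continuous map from $\cX_p$ to the unit sphere of $\cK$ such that $f(\bx)\perp f(\by)$ whenever $\rho(\bx,\by)>\delta$.
Then for all laws $\mu,\nu$ on $\cX_p$,
\[
 \Delta_\delta(\mu,\nu)\le\tfrac12\big\|\E_\mu[ff^*]-\E_\nu[ff^*]\big\|_{\tr}.
\]
\end{lemma}
\begin{proof}
Call the right-hand side $\eps$, and let $\mathcal R=\{\rho\le\delta\}$, which is closed.
Given an open set $O$, let $\Pi$ be the projection onto the closed span of $f(O)$.
Then $1_O\le\|\Pi f\|^2\le1_{\mathcal R(O)}$.
The operator $\E_\mu[ff^*]-\E_\nu[ff^*]$ is self-adjoint with trace zero, so its pairing with $\Pi$ is at most $\eps$.
Therefore
\[
 \mu(O)\le\E_\mu\|\Pi f\|^2\le\E_\nu\|\Pi f\|^2+\eps\le\nu(\mathcal R(O))+\eps.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $n\ge1$ and $p\ge1$ there is a constant $C$ with the following property.
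Let $0<\delta\le R\le L$, let $0<\eps\le1/4$, and let
\[
 M\ge C\,\frac R\delta\Big(\Big(\frac L\delta\Big)^p+\frac1\eps\Big).
\]
\begin{enumerate}
\item If $\bx,\by\in\cX_p(L,R)$ and $\Phi_{\le M}(\bx)=\Phi_{\le M}(\by)$, then $\rho(\bx,\by)\le\delta$.
\item If $\mu,\nu$ are laws on $\cX_p(L,R)$ and $\E_\mu\Phi_{\le M}=\E_\nu\Phi_{\le M}$, then $\Delta_\delta(\mu,\nu)\le\eps$.
\item There is a randomized rule that takes $\Phi_{\le M}(\bx)$ as input and returns a polygon.
Every $\bx\in\cX_p(L,R)$ $\delta$-follows the returned polygon with probability at least $1-\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:feature} provides a linear function $g$ of $\Phi_{\le\lfloor M/2\rfloor}$ such that $\|\psi_\delta-g\|\le\eta\coloneqq\eps/3$ on $\cX_p(L,R)$.

In item 1 we have $g(\bx)=g(\by)$, so $\|\psi_\delta(\bx)-\psi_\delta(\by)\|\le2\eta<\sqrt2$.
These two unit vectors are therefore not orthogonal, and $\rho(\bx,\by)\le\delta$.

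For item 2, note that $gg^*$ is a linear function of $\Phi_{\le M}$ by the shuffle identity.
It therefore has the same mean under $\mu$ and $\nu$.
Moreover $\|\psi_\delta\psi_\delta^*-gg^*\|_{\tr}\le\eta(2+\eta)\le\eps$.
Now apply Lemma~\ref{lem:coupling} with $f=\psi_\delta$.

For item 3, draw $w\in\cF$ from the density $|g(\bx)|^2/\|g(\bx)\|^2$ and return $\widehat w_\delta$.
The set on which $\psi_\delta(\bx)$ vanishes has probability at most $\eta^2/(1-\eta)^2\le\eps$.
Outside this set, item 1 of Theorem~\ref{thm:feature} applies.
\end{proof}

\paragraph{Rates and the Signature Divergence.}
The divergence between two paths that is used in \cite[Section 6.1]{BO} is
\[
 D_M(\bx,\by)=\sum_{m=1}^M\big|\big(\Phi(\bx)\Phi(\by)^{-1}\big)_m\big|^2 .
\]
It vanishes exactly when $\Phi_{\le M}(\bx)=\Phi_{\le M}(\by)$.

\begin{corollary}\label{cor:rates}
Let $M\ge1$.
\begin{enumerate}
\item If $R\le L$, $\bx,\by\in\cX_p(L,R)$ and $D_M(\bx,\by)=0$, then
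\[
 \rho(\bx,\by)\le C(RL^p/M)^{1/(p+1)}\le CLM^{-1/(p+1)}.
\]
\item If $\mu,\nu$ are laws on $\cX_p(L,L)$ with $\E_\mu\Phi_{\le M}=\E_\nu\Phi_{\le M}$, then $\Delta_\delta(\mu,\nu)\le CM^{-p/(p+1)}$ for $\delta=CLM^{-1/(p+1)}$.
\item If $\bx,\by\in\cX_p(1,1)$ and $D_M(\bx,\by)\le M^{-5M}$, then $\rho(\bx,\by)\le CM^{-1/(p+1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Comparison with the constant path gives $\rho\le R$ on $\cX_p(L,R)$.
This settles the cases in which the asserted bound on $\rho$ exceeds $R$.
In the other cases, items 1 and 2 are Theorem~\ref{thm:main} with $\eps=\frac14(\delta/L)^p$.

For item 3 we may assume that $M$ is large.
Take $\Lambda$ from Theorem~\ref{thm:feature} with $L=R=1$, $\eps=1/4$ and $\delta=CM^{-1/(p+1)}$.
We first bound its norm.
Let $1\le k\le M$, and let $\bz_t$ be the polygon with increments $t_1e_{i_1},\dots,t_ke_{i_k}$.
Then $t\mapsto\Lambda\Phi_{\le M}(\bz_t)$ is a polynomial of degree at most $M$, and it has norm at most $2$ on $[-1/k,1/k]^k$.
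Its coefficient of $t_1\cdots t_k$ is $\Lambda(e_{i_1}\otimes\dots\otimes e_{i_k})$.
Bernstein's inequality states that $|q'(0)|\le(M/h)\sup_{[-h,h]}|q|$ for polynomials $q$ of degree at most $M$.
Applied in each variable, it bounds this coefficient by $2(Mk)^k$.
Since also $\|\Lambda1\|\le2$, we get $\|\Lambda\|\le(CM^2)^M$.

Next, $\Phi(\bx)-\Phi(\by)=(\Phi(\bx)\Phi(\by)^{-1}-1)\Phi(\by)$, and so
\[
 |\Phi_{\le M}(\bx)-\Phi_{\le M}(\by)|\le D_M(\bx,\by)^{1/2}\sum_m|\Phi_m(\by)|\le CM^{-5M/2}.
\]
For large $M$ it follows that $\|\psi_\delta(\bx)-\psi_\delta(\by)\|\le1$, and hence that $\rho(\bx,\by)\le\delta$.
\end{proof}

\begin{remark}
Letting $M\to\infty$ and using Proposition~\ref{prop:rho} recovers the difficult half of the Hambly--Lyons theorem, which has not been used above.
For $p\ge2$, note that $\rho$ compares only the underlying paths in $\R^n$.
To compare the first $k$ levels as well, apply the results to $t\mapsto\Phi_{\le k}(\bx|_{[0,t]})-1$.
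This is a geometric $p$-rough path in a larger Euclidean space, and its signature up to level $\lfloor M/k\rfloor$ is a linear function of $\Phi_{\le M}(\bx)$.
Items 1 and 2 thus keep their rates in $M$, with constants that also depend on $k$ and $L$.
\end{remark}

\paragraph{Lower Bounds.}
The two constructions below use standard devices, namely parity and iterated commutators.

\begin{proposition}\label{prop:lower}
Let $n\ge2$.
\begin{enumerate}
\item If $R\le L$ and $\delta\le cR$, there are finitely supported laws $\mu,\nu$ on $\cX_p(L,R)$ with the same expected signature up to level $c(L/\delta)^p$ and with $\Delta_\delta(\mu,\nu)=1$.
\item For every $M\ge1$ there is a polygonal loop $\bx$ of length $1$ with $\Phi_{\le M}(\bx)=1$ and $\rho(\bx,0)\ge cM^{-2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\Gamma$ consist of two triangles that meet only at $0$.
It is a retract of its $\eps_0$-neighbourhood for some $\eps_0>0$, and $\pi_1(\Gamma)$ is free on the two triangles $u_0,v_0$.
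A tree-like loop is contractible within its own image.
Hence two loops in $\Gamma$ that represent different elements of $\pi_1(\Gamma)$ satisfy $\rho\ge\eps_0$.

Define the commutators $u_{j+1}=[u_j,v_j]$ and $v_{j+1}=[u_j,v_j^{-1}]$.
In the free group on $u,v$, the elements $[u,v]$ and $[u,v^{-1}]$ do not commute, so they generate a free group of rank two.
By induction $u_j\ne1$ in $\pi_1(\Gamma)$.
The loop $u_j$ has length at most $C4^j$, and by Chen's identity $\Phi(u_j)-1$ vanishes below level $2^{j+1}$.
Rescaling $u_j$ to length $1$ proves item 2.

For item 1, fix $\ba=u_j$ with $\Phi_{\le\lfloor p\rfloor}(\ba)=1$, and write $\ba^k$ for its $k$-fold concatenation.
For a sub-path of $\ba^k$ of length $\ell$ and $i\le\lfloor p\rfloor$ we have $|\Phi_i|^{1/i}\le\min(\ell,C)$.
Therefore $\|\ba^k\|_p^p\le C_2k$ for a constant $C_2$.
Put $\lambda=2\delta/\eps_0$ and $m=\lfloor L^p/(C_2\lambda^p)\rfloor$.
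If $c$ is small, then $m\ge\max(1,c(L/\delta)^p)$, and $\lambda\ba^k\in\cX_p(L,R)$ for $0\le k\le m$.

Let $K$ be binomial with parameters $m$ and $1/2$.
Let $\mu$ and $\nu$ be the laws of $\lambda\ba^K$ conditioned on $K$ being even and odd, respectively.
Then
\[
 \E_\mu\Phi-\E_\nu\Phi=2^{1-m}\big(1-\Phi(\lambda\ba)\big)^m,
\]
which vanishes below level $2m$.
Distinct powers of $\ba$ are distinct in $\pi_1(\Gamma)$, so $\rho\ge2\delta$ almost surely under every coupling.
\end{proof}

\begin{remark}
Item 1 shows that the power $L^p$ in Theorem~\ref{thm:main} is optimal for laws.
It also shows that the best uniform rate for laws lies between $M^{-1/p}$ and $M^{-1/(p+1)}$.
We have not closed this gap.
Item 2 shows that the rate for single paths is no faster than polynomial; shorter commutators \cite{ET} improve its exponent.
The loops in item 2 satisfy $\sum_{m\ge1}|\Phi_m(\bx)|^2\le\sum_{m>M}(m!)^{-2}$.
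So no positive power of the untruncated divergence controls $\rho$ uniformly on paths of length at most $1$.
\end{remark}

\section{A Logarithmic Score for Tracks}\label{sec:score}
The dependence on $L$ arose only in the passage to truncated signatures.
It disappears if forecasts are scored with the feature map itself.

\paragraph{Concatenation.}
For $v\in\R^n$ let $T_v$ be the unitary operator on $\cK$ that translates every entry of a sequence by $v$.
Then $P_{z+v}=T_vP_zT_v^*$, so $U(\bx+v)=T_vU(\bx)T_v^*$.
Put $\pi(\bx)=T_{-\bx(1)}U(\bx)$ for $\bx\in\cX_p$.
From $U(\bx\star\by)=U(\by+\bx(1))U(\bx)$ we obtain
\begin{equation}\label{eq:rep}
 \pi(\bx\star\by)=\pi(\by)\pi(\bx),
\end{equation}
first for polygons and then, by strong continuity, on $\cX_p$.

\paragraph{The Scoring Rule.}
We follow the scheme of \cite[Section 2]{BO}, with density operators on $\cK$ as actions.

\begin{definition}
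Fix $\delta>0$, and put $\chi(\bx)=\pi(15\bx/\delta)\Omega_0$.
For a law $\mu$ on $\cX_p$ define
\[
 \sigma_\mu=\E_\mu[\chi\chi^*],\qquad s(\bx,\mu)=-\langle\chi(\bx),(\log\sigma_\mu)\chi(\bx)\rangle\in[0,\infty],
\]
using the spectral theorem and the convention $-\log0=\infty$.
The entropy is $H(\nu)=\E_\nu s(\bX,\nu)$.
If it is finite, the divergence is $d(\nu,\mu)=\E_\nu s(\bX,\mu)-H(\nu)$.
\end{definition}

\begin{theorem}\label{thm:score}
The scoring rule $s$ is proper on the set of all laws on $\cX_p$, and it depends on $\bx$ only through $\Phi(\bx)$.
Moreover:
\begin{enumerate}
\item If $H(\nu)<\infty$, then $d(\nu,\mu)\ge2\Delta_\delta(\mu,\nu)^2$ for every law $\mu$.
\item For every $\ba\in\cX_p$ we have $s(\bx\star\ba,\mu\star\ba)=s(\bx,\mu)$, where $\mu\star\ba$ is the law of $\bX\star\ba$ under $\mu$.
\item Suppose that $\mu$ is carried by a countable set whose distinct elements satisfy $\rho>\delta$.
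Then $s(\bx,\mu)=-\log\mu(\{\bx\})$ for every $\bx$ in this set.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\delta'=\delta/3$.
The vector $\chi(\bx)$ is a translate of $\psi_{\delta'}(\bx)$.
It is continuous in $\bx$ and determined by $\Phi(\bx)$.

Suppose that $\chi(\bx)$ and $\chi(\by)$ are not orthogonal.
By Theorem~\ref{thm:feature} there is then a polygon $\mathbf q$ such that $\bx$ $\delta'$-follows $\mathbf q$ and $\by$ $\delta'$-follows $\mathbf q+v$, where $v=\by(1)-\bx(1)$.
Both paths start at $0$, so $|v|\le2\delta'$.
Hence both paths $\delta$-follow $\mathbf q$, and $\rho(\bx,\by)\le\delta$.
Thus $\chi$ satisfies the hypothesis of Lemma~\ref{lem:coupling}.

We have $\E_\nu s(\bX,\mu)=-\tr(\sigma_\nu\log\sigma_\mu)$.
This is the sum of $H(\nu)$ and the quantum relative entropy of $\sigma_\nu$ with respect to $\sigma_\mu$.
By the quantum Pinsker inequality \cite{HOT}, the relative entropy is at least $\frac12\|\sigma_\nu-\sigma_\mu\|_{\tr}^2$.
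This proves propriety, and Lemma~\ref{lem:coupling} gives item 1.

By \eqref{eq:rep}, appending $\ba$ applies the same unitary operator to all vectors $\chi(\bx)$, which gives item 2.
In item 3 the vectors $\chi(\bx)$ are orthonormal, so they are eigenvectors of $\sigma_\mu$ with eigenvalues $\mu(\{\bx\})$.
\end{proof}

In words, the paths of a forecast with small excess score can be matched with the true paths so that most pairs agree in shape at resolution $\delta$.
The constant does not depend on the dimension, the roughness, or the size of the paths.

\appendix
\section{Tree-like equivalence and the function $\rho$}\label{app}
A loop $\bz$ is \emph{tree-like} if $\bz=g\circ\varphi$ for a continuous loop $\varphi$ in an $\R$-tree and a map $g$.
The map $g$ is then continuous on the compact subtree $\varphi([0,1])$.
We write $\bx\sim\by$ if the two paths have the same starting point and $\bx\star\overleftarrow\by$ is a tree-like loop.

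\begin{proof}[Proof of Proposition~\ref{prop:rho}]
(1) The paths have the same starting point and the same endpoint.
The loop $\bz=\bx\star\overleftarrow\by$ is a uniform limit of tree-like loops $\bz^k=g_k\circ\varphi_k$.
Root the $k$-th tree at $o=\varphi_k(0)$.
For $j\ge1$ and $a\in\varphi_k([0,1])$ let
\[
 v_j^k(a)=\sup\sum_i\big(|g_k(a_{i+1})-g_k(a_i)|-1/j\big)^+,
\]
with the supremum taken over finite increasing sequences on the arc $[o,a]$.
This is finite because $g_k$ is uniformly continuous.
For $a\in[o,b]$ we have
\[
 v_j^k(b)-v_j^k(a)\ge\big(|g_k(b)-g_k(a)|-1/j\big)^+ .
\]
If $\diam g_k([a,b])\le1/j$, we also have $v_j^k(b)-v_j^k(a)\le\diam g_k([a,b])$.
Indeed, increments inside $[a,b]$ then contribute nothing, and at most one increment straddles $a$.

Put $h_j^k=v_j^k\circ\varphi_k$.
For a function $h$ write $e_h(s,t)=h(s)+h(t)-2\min_{[s,t]}h$.
The set $\varphi_k([s,t])$ is a subtree, and its point nearest to $o$ is an ancestor of all its points.
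The two inequalities above therefore give three facts.
\begin{itemize}
\item For fixed $j$, the functions $h_j^k$ are equicontinuous and vanish at $0$ and $1$.
\item We have $|\bz^k(s)-\bz^k(t)|\le2/j+e_{h_j^k}(s,t)$.
\item For fixed $k$, the functions $h_j^k$, $j\ge1$, attain their minima over $[s,t]$ at a common time.
\end{itemize}
Pass to a subsequence along which $h_j^k\to h_j$ uniformly for every $j$.
The last two facts persist in the limit.
Let $h=\sum_j\alpha_jh_j$ with $\alpha_j=2^{-j}/(1+\|h_j\|_\infty)$.
Then $e_h=\sum_j\alpha_je_{h_j}$, so $e_h(s,t)=0$ implies $\bz(s)=\bz(t)$.
The function $h$ is continuous, non-negative, and zero at $0$ and $1$.
Hence the quotient of $[0,1]$ by the pseudometric $e_h$ is an $\R$-tree \cite[Theorem 2.1]{DLG}, and $\bz$ factors through a loop in it.

(2) Choose $\bx'\sim\by'$ within distance $\delta$ of $\bx$ and $\by$.
Then $\bx'=g\circ\varphi$ and $\by'=g\circ\varphi'$, where $\varphi,\varphi'$ are paths in an $\R$-tree with the same ends.
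Let $\alpha:[0,\ell]\to\varphi([0,1])$ parametrize the arc between these ends.
Let $s(u)$ and $t(u)$ be the first times at which $\varphi$ and $\varphi'$ hit $\alpha(u)$.
Both functions are increasing and left-continuous, and $|\bx(s(u))-\by(t(u))|\le2\delta$.

Put $s(\ell+)=t(\ell+)=1$.
Then $\varphi(s(u+))=\alpha(u)=\varphi(s(u))$, so $\bx$ has diameter at most $\kappa$ on $[s(u),s(u+)]$.
The same holds for $\by$ on $[t(u),t(u+)]$.
Filling the jumps of $u\mapsto(s(u),t(u))$ with straight segments gives a continuous monotone curve from $(0,0)$ to $(1,1)$.
Along this curve $|\bx(s)-\by(t)|\le2\delta+2\kappa$.
\end{proof}

\end{document}
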